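# Every Non-Interactive Locally Private Protocol Can Be Made Robust, at an Optimal Logarithmic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Corruption can enter a locally differentially private (LDP) system before privatization (CTL) or after it (LTC). We determine its cost for all non-interactive tasks at once, in finite samples, up to a logarithmic factor in the number of users. The tool is a single transformation. For $\varepsilon\le1$, it turns any $\varepsilon$-LDP protocol for $m$ users into a one-bit $\varepsilon$-LDP protocol for $n=O(m\log m)$ users. The new protocol reproduces the original transcript up to $o(1)$ in total variation, even if an adversary reads every message and rewrites $o(\sqrt n)$ of them. More generally, adaptive corruption of an $\alpha$ fraction of the *messages* is equivalent to demanding failure probability $e^{-\Theta(\alpha^2n)}$, over the users' randomness, from an uncorrupted protocol. Adaptive corruption of an $\alpha_0$ fraction of the *inputs* is equivalent to i.i.d. sampling from a model enlarged by exactly $\alpha_0$ in total variation. We prove that the logarithmic overhead is necessary, and we extend the transformation to batched online learning.

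## 1 Introduction

Local differential privacy [KLNRS11; DJW18] lets a learner study a population without seeing any individual's data. Suppose that a recommendation platform has designed an accurate private protocol, perhaps for testing a hypothesis or selecting a policy. Deploying it raises two concerns.

**Privacy.** Each message must be nearly independent of the record behind it. The analyzer therefore has to amplify very weak signals.

**Robustness.** Some records may be false, and some messages may be rewritten in transit. The analyzer amplifies the rewritten messages too.

Zhou and Zhang [ZZ24] showed that the order of privatization and corruption matters. Consider a real mean under a $k$-th moment bound, with Huber corruption at level $\alpha$. They proved that the minimax error at confidence $1-\delta$ under LDP-then-Corruption (LTC) has order

$$\Big(\frac\alpha\varepsilon\Big)^{1-1/k}+\Big(\frac1\varepsilon\sqrt{\frac{\log(1/\delta)}n}\Big)^{1-1/k}.\tag{1}$$

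Under Corruption-then-LDP (CTL), the first term is only $\alpha^{1-1/k}$. Observe that (1) is the uncorrupted rate with $\log(1/\delta)$ increased by $\alpha^2n$. Their proof is specific to means, but this description makes sense for any problem. It suggests the following question:

*Can every locally private protocol be made robust, and how many users does that take?*

**Our contributions.** We answer this question for all non-interactive protocols with $\varepsilon\le1$.

1. We give a transformation that simulates the transcript of an arbitrary protocol under adaptive corruption (Proposition 2). It keeps the same $\varepsilon$ and uses one bit per user. It is told neither the task nor the level or location of the corruption. It yields a characterization of the minimax error of every task under LTC, CTL and their combination (Theorem 1).

2. We show that its logarithmic overhead is optimal, even among protocols designed for one particular task (Theorem 2). Against input corruption alone, a constant overhead suffices for any fixed simulation accuracy (Proposition 3).

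3. We show that the transformation composes across batches. Thus high-probability regret bounds for batched LDP algorithms carry over to corrupted feedback (Theorem 3).

**Related Work.** Cheu, Smith and Ullman [CSU21] began the systematic study of message manipulation under LDP. Rates are known for means, histograms and identity testing [CSU21; ASZ21; CS23; ZZ24], and for several problems under CTL [LBY23]. Recent work treats sparse vectors [ZZW+26] and cryptographic verification of histogram reports [SIH26]. These results concern particular tasks. The general reductions between privacy and robustness in [HKMN23; AUZ23] concern the central model.

Cherapanamjeri and Lee [CL25] proved that a deterministic estimator tolerating $\alpha n$ adaptive corruptions fails on clean data with probability at most $2e^{-\alpha^2n}$. The easy direction of Theorem 1 is their argument. They also gave an obstruction to black-box reductions in the other direction, without privacy. We show that under LDP such a reduction always exists.

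Blanc and Valiant [BV25] reduced adaptive to oblivious input corruption, using a sample size polynomial in the original one and in the logarithm of the domain size. Blanc et al. [BLMT22] had treated statistical query algorithms, and we borrow their use of a separating hyperplane. For non-interactive LDP we obtain constant overhead, with no dependence on the domain.

Our algorithm combines two known devices. One is the public-coin rejection sampling of Bassily and Smith [BS15]. The other is the random-halfspace mechanism of Duchi et al. [DJW18], in the one-bit form used for robust mean estimation in [CSU21]. What is new is that their combination protects every event of the original protocol.

## 2 Problem Setup

Throughout, $\varepsilon\in(0,1]$ and all spaces are standard Borel. The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean norm. We write $\mathrm{Ber}(p)$ for independent bits with mean vector $p$.

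**Definition 1 ($\varepsilon$-LDP protocol).** A protocol $\Pi$ first draws a public seed $S$. Given $S$, user $i$ independently sends $Y_i\sim Q_i^S(\cdot\mid X_i)$, where $Q_i^S(\cdot\mid x)\le e^\varepsilon Q_i^S(\cdot\mid x')$ for all $x,x'$. A possibly randomized analyzer maps the *transcript* $(S,Y_1,Y_2,\dots)$ to an answer. We write $\Pi_P$ for the law of the transcript when the inputs are i.i.d. from $P$.

**Definition 2 (Corruption level).** An alteration of $n$ items has *level* $\alpha\in[0,1/2]$ if the number $M$ of changed items satisfies $\mathbb Ee^{\lambda M}\le(1-\alpha+\alpha e^\lambda)^n$ for all $\lambda\ge0$.

This covers both $\alpha$-Huber corruption and the adaptive replacement of any $\alpha n$ items. Chernoff's method gives, for $t\ge0$,

$$\mathbb P(M>\alpha n+t\sqrt n)\le e^{-t^2},\qquad \mathbb P(M>2\alpha n+t^2)\le e^{-t^2}.\tag{2}$$

**Definition 3 (LTC, CTL and C-LDP-C).** In an *$(\alpha_0,\alpha)$-attack*, the adversary knows the protocol and the problem instance. It sees the i.i.d. inputs and alters them at level $\alpha_0$. The seed is then drawn and the messages are computed. The adversary sees the seed and all messages, and alters the messages at level $\alpha$. The analyzer tosses its own coins last. LTC is the case $\alpha_0=0$, CTL is the case $\alpha=0$, and the general case is C-LDP-C.

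**Definition 4 (Robust minimax error).** A *task* is any set of instances $(P,\ell)$, where $P$ is an input distribution and $\ell$ is a loss function on answers. We let $\phi^*_\delta(\alpha_0,\alpha,n)$ be the infimum of those $\phi$ for which some $n$-user protocol has $\mathbb P(\ell>\phi)\le\delta$ on every instance and under every $(\alpha_0,\alpha)$-attack.

We compare this with a quantity that involves only i.i.d. inputs and honest messages. It has two confidence parameters, because an adversary can imitate bad luck in the users' randomness but cannot influence the learner's coins.

**Definition 5 (Clean minimax error).** Call a transcript *bad* if, given it, the analyzer has $\ell>\phi$ with probability greater than $\delta$. We let $\bar\phi_{\delta,\beta}(\alpha_0,n)$ be the infimum of those $\phi$ for which some $n$-user protocol satisfies

$$\mathbb P_S\big[\Pi_{P'}(\text{bad}\mid S)>\beta\big]\le\delta$$

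for every instance $(P,\ell)$ and every $P'$ with $\mathrm{TV}(P,P')\le\alpha_0$.

With no seed and a deterministic analyzer, this just says that the failure probability is at most $\beta$. For any protocol, overall failure probability $\delta^2\beta$ suffices, by Markov's inequality.

## 3 General Tasks

Our main result expresses the robust minimax error through the clean one.

**Theorem 1 (Every Task).** *Let $\delta\in(0,1/4]$ and $\alpha_0,\alpha\in[0,1/2]$. Put*

$$\beta=\min\{\delta,\,2e^{-\alpha^2n}\},\qquad L=\log\frac{e}{\max\{\alpha,n^{-1/2}\}}.$$

*For every task,*

$$\phi^*_{\delta^3}(\alpha_0,\alpha,n)\ \ge\ \bar\phi_{\delta,\beta}(\alpha_0,n),\qquad \phi^*_{3\delta}(\alpha_0,\alpha,n)\ \le\ \bar\phi_{\delta,\beta^C}\Big(\alpha_0,\Big\lfloor\frac n{CL}\Big\rfloor\Big).$$

*Remark 1.* The two orders of corruption act on different parts of the problem. Input corruption enlarges the model, while message corruption raises the required confidence. The constants do not depend on the dimension, the domain or the loss.

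*Remark 2.* The upper bound is false without privacy. For $\alpha\ge n^{-1/2}$, a mean with unit variance can be estimated to within $O(\alpha)$ with failure probability $e^{-\alpha^2n}$. Yet corruption at level $\alpha$ forces error $\Omega(\sqrt\alpha)$.

We begin with the lower bound, proved in Appendix A.

**Proposition 1 (Lower Bound).** *Suppose that a protocol has $\mathbb P(\ell>\phi)\le\delta^3$ under every $(\alpha_0,\alpha)$-attack, with $\delta\le1/4$. Then it satisfies Definition 5 with $\beta=\min\{\delta,2e^{-\alpha^2n}\}$.*

*Proof sketch.* The adversary can make the inputs i.i.d. from any admissible $P'$. If bad transcripts were then too likely, concentration of measure would put most transcripts within $\alpha n$ changes of one. □

For the upper bound, we first reduce an arbitrary protocol to a vector of coin biases.

**Lemma 1 (Normal form).** *Let $\Pi$ have $m$ users and put $d=6m$. There is a random element $\omega$, containing $S$, that determines a map $f:\mathcal X\to[-1,1]^d$ and a map $\mathrm{Dec}$ from $\{0,1\}^d$ to transcripts with seed $S$. For every $P$:*

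*(a) the vector $p(P):=\frac14\mathbf 1+\varepsilon\,\mathbb E_Pf$ lies in $[1/20,4/5]^d$;*

*(b) if $b\sim\mathrm{Ber}(p(P))$ given $\omega$, then $\mathrm{Dec}(b)\sim\Pi_P$;*

*(c) changing one bit of $b$ changes at most one message of $\mathrm{Dec}(b)$.*

Algorithm 1 has every user report on the whole vector $f$. The analyzer then tosses the $d$ coins itself.

> **Algorithm 1** Robust simulation of $\Pi$ with $n\ge m$ users
>
> **Parameters:** $\eta=\frac{e^\varepsilon-1}{e^\varepsilon+1}$ and $\kappa=\eta\sqrt{2/\pi}$.
>
> **Seed:** $\omega$ from Lemma 1, and independent $a_1,\dots,a_n\sim N(0,I_d)$.
>
> **Procedure:** mechanism of user $j$, with input $x_j$
> 1. Round coordinatewise to $U_j\in\{\pm d^{-1/2}\}^d$ with mean $f(x_j)/\sqrt d$.
> 2. With probability $\eta$, send $Y_j=\mathrm{sign}\langle a_j,U_j\rangle$. Otherwise send a uniform sign.
>
> **Procedure:** analyzer, given signs $Z_1,\dots,Z_n$ (malformed messages are read as $+1$)
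> 1. Compute $\hat p=\frac14\mathbf 1+\frac{\varepsilon\sqrt d}{\kappa n}\sum_jZ_ja_j$.
> 2. Clip each coordinate to $[1/40,39/40]$ and draw $b\sim\mathrm{Ber}(\mathrm{clip}\,\hat p)$.
> 3. Run the analyzer of $\Pi$ on the simulated transcript $\mathrm{Dec}(b)$.

**Proposition 2 (Upper Bound).** *Algorithm 1 is $\varepsilon$-LDP. Run it on i.i.d. inputs from $P$ under any $(\alpha_0,\alpha)$-attack. Let $\mathcal B=\{P':\mathrm{TV}(P,P')\le\alpha_0\}$ and*

$$\Lambda=\alpha\sqrt{m\log(e/\alpha)}+\sqrt m\,e^{-cn/m}+\sqrt{m/n}.$$

*(i) The simulated transcript is within total variation $C\Lambda$ of a mixture of the laws $\Pi_{P'}$, $P'\in\mathcal B$.*

*(ii) Let $B$ be a set of transcripts with $\mathbb P_S[\Pi_{P'}(B\mid S)>\beta]\le\delta$ for all $P'\in\mathcal B$. Then $\mathbb P(\mathrm{Dec}(b)\in B)\le\delta+9e^{\Lambda^2}\beta^c$.*

The proof is in Appendix B. By Markov's inequality, (ii) implies that for every $B$, with a smaller $c$,

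$$\mathbb P(\mathrm{Dec}(b)\in B)\le10\,e^{\Lambda^2}\sup_{P'\in\mathcal B}\Pi_{P'}(B)^c.\tag{3}$$

Taking $n=\lceil Cm\log m\rceil$ and $\alpha n=o(\sqrt n)$ makes $\Lambda=o(1)$, which gives the simulation claim in the abstract.

**Key intuition.** The estimate $\hat p$ is far from $p(P)$, and the adversary can move it a long way. So the proof cannot rest on accurate estimation. Instead, the honest noise is harmless because its coordinates are nearly independent and unbiased, and the final coin tosses absorb such noise. The adversary's moves are harmless because they are sums of a few random vectors. None of them is well aligned with the directions that matter for a given event $B$.

**Corollary 1.** *Suppose that $\ell$ is the distance to a parameter $\theta(P)$ in a metric space. Suppose that an $m_0$-user protocol has error at most $\phi$ with probability $2/3$, whenever its inputs are i.i.d. from a law within total variation $\alpha_0$ of $P$. Let $\delta\le1/2$. Then error $3\phi$ is attainable with probability $1-\delta$ under every $(\alpha_0,\alpha)$-attack, provided that*

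$$\alpha^2\log(e/\alpha)\le c/m_0,\qquad n\ge Cm_0\log(2m_0)\log(1/\delta).$$

When only inputs are corrupted, the original mechanism can be kept.

**Proposition 3 (CTL).** *Let $n\ge2m$, and run $\Pi$ on $m$ users drawn uniformly without replacement as part of the seed. Under any $(\alpha_0,0)$-attack, the transcript of $\Pi$ is within total variation $C\sqrt{m/n}$ of a mixture of the laws $\Pi_{P'}$, $P'\in\mathcal B$.*

Appendix C proves these two statements and Theorem 1.

**Comparisons to related work.** The usual generic defense takes a median of independent runs. It needs most runs to be untouched, so it guarantees tolerance only for $\alpha=O(1/m_0)$. Corollary 1 improves this almost quadratically. Inserting the uncorrupted rate of [ZZ24] into Theorem 1 recovers the upper bound (1) within a factor $O(\sqrt L)$, against an adaptive adversary.

*Remark 3 (The factor $1/\varepsilon$).* Suppose that a CTL adversary is also allowed to see the seed. In Algorithm 1, a changed input affects the message only if the user's private $\eta$-coin succeeds. The attack is therefore a message attack of level $\eta\alpha_0\le\varepsilon\alpha_0/2$. This is the factor that separates the two orders in [ZZ24].

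## 4 Optimality of the Overhead

Consider *directional mean estimation* in dimension $n$. An instance consists of a distribution $P$ on the unit sphere of $\mathbb R^n$ and a unit vector $w$, both unknown to the learner. The loss of an answer $\hat\mu$ is $|\langle w,\hat\mu-\mu(P)\rangle|$, where $\mu(P)$ is the mean.

**Theorem 2 (The Logarithm Is Necessary).** *For this task the following hold.*

*(i) For all $m$ and $\delta,\beta\in(0,1)$, we have $\bar\phi_{\delta,\beta}(0,m)\le\frac C\varepsilon\sqrt{\log(2/\beta)/m}$.*

*(ii) Fix $\varepsilon$. For all large $n$, all $\alpha\in[n^{-1/2},n^{-2/5}]$ and all $\delta\le n^{-4}$,*

$$\phi^*_\delta(0,\alpha,n)\ge c\,\frac{\alpha\sqrt{\log(1/\alpha)}}\varepsilon .$$

*Remark 4.* Take $\alpha=\sqrt{(\log n)/n}$ and $\delta=n^{-4}/3$, so that $\beta=\delta$ in Theorem 1. Then

$$\phi^*_{3\delta}(0,\alpha,n)\ge\frac{c\log n}{\varepsilon\sqrt n},\qquad \bar\phi_{\delta,\beta^C}(0,m)\le\frac{C'}\varepsilon\sqrt{\frac{\log n}m}.$$

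The upper bound of Theorem 1 can therefore hold with $m$ clean users only if $m=O(n/L)$. This is so whatever constant appears in the exponent of $\beta$.

*Proof sketch.* An accurate estimator must respond to changes in the mean. We show that most of this response is spread over many nearly orthogonal directions, attached to different users. For a random $w$, the users' influences on $\langle w,\hat\mu\rangle$ then behave like Gaussian variables. Attacking the most influential users gains the factor $\sqrt{\log(1/\alpha)}$. The full proof is in Appendix D. □

## 5 Online Learning

A *batched LDP algorithm* has $R$ batches of fixed sizes $m_1,\dots,m_R$. Before each batch it chooses a policy and a protocol, using the earlier transcripts. The records in that batch are i.i.d. from a law determined by the policy. A record may be an arm's reward, a context–action–reward triple, or a whole trajectory.

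Its *robust version* serves each policy to $Lm_r$ users, applies Algorithm 1, and gives the simulated transcript to the original algorithm. Put $m=\sum_rm_r$ and $T=Lm$.

**Theorem 3 (Batched Online Learning).** *Let $\alpha>0$, and let $L\ge C\log(e/\alpha)$ be an integer. Suppose that, conditionally on the past, the messages of each batch are altered at level $\alpha$. Then every event $B$ concerning the original algorithm's history satisfies*

$$\mathbb P_{\rm robust}(B)\le e^{C(R+\alpha^2T)}\,\mathbb P_{\rm clean}(B)^c.$$

The proof is in Appendix E.

*Remark 5.* Suppose that, for each $\beta$, the algorithm can be tuned to have regret at most $A\sqrt{m\log(1/\beta)}$ with probability $1-\beta$, using at most $R$ batches. Take $\log(1/\beta)=C(R+\alpha^2T+\log(1/\delta))$. Each policy is played $L$ times as often. So with probability $1-\delta$, the regret of the robust version, measured with the true mean rewards, is

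$$O\Big(A\sqrt L\,\big(\sqrt{T(R+\log(1/\delta))}+\alpha T\big)\Big).$$

## 6 Conclusion

For non-interactive LDP, designing a robust protocol reduces to designing a clean one, and the logarithmic overhead of this reduction is optimal in general. Three questions remain open here:

- Theorem 2 uses a loss whose direction is unknown. The logarithm may be avoidable for a fixed metric loss.
- Algorithm 1 uses $O(mn)$ public Gaussian variables. A much shorter seed may suffice.
- Theorem 3 is an upper bound only. It does not cover an adversary who concentrates a total budget on a few batches.

## A Proof of Proposition 1

Fix an instance and $P'$ with $\mathrm{TV}(P,P')\le\alpha_0$. The adversary applies a maximal coupling to each input. This alteration has level $\alpha_0$ and makes the inputs i.i.d. from $P'$.

Given $S$, let $D$ be the Hamming distance from the honest messages to the bad set. Whenever $D\le\alpha n$, the adversary moves to a bad transcript. (A universally measurable choice exists in standard Borel spaces.) Robustness gives $\delta\,\mathbb P(D\le\alpha n)\le\delta^3$. By Markov's inequality, $\mathbb P(D\le\alpha n\mid S)\le\delta$ with probability at least $1-\delta$.

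Condition on such a seed, and assume that the bad set is nonempty. Its probability $\pi=\mathbb P(D=0)$ is at most $\delta$. The messages are independent, so McDiarmid's inequality [BLM13] gives

$$\pi\le e^{-2(\mathbb ED)^2/n},\qquad \tfrac12\le\mathbb P(D>\alpha n)\le e^{-2(\alpha n-\mathbb ED)_+^2/n}.$$

Multiplying these and using $x^2+(a-x)_+^2\ge a^2/2$ yields $\pi\le2e^{-\alpha^2n}$. □

## B Proof of Proposition 2

*Proof of Lemma 1.* Fix $S$ and one user's channel $Q$. Let $\nu=Q(\cdot\mid x_0)$ for a fixed input $x_0$. Let $r(x,y)\in[e^{-\varepsilon},e^\varepsilon]$ be the density of $Q(\cdot\mid x)$ with respect to $\nu$, and let $r_P=\mathbb E_Pr(X,\cdot)$.

Put $\gamma=(3/4)^6$, and include independent $y_1,\dots,y_7\sim\nu$ in $\omega$. Define six coordinates of $f$ by

$$\frac14+\varepsilon f_l(x)=\frac{r(x,y_l)-\gamma}{4(1-\gamma)},\qquad l\le6.$$

The right side lies in $[0.057,0.773]$. Also $|f_l|\le1$, since $|r-1|\le2\varepsilon$.

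Decode the message as $y_l$ for the first $l$ with $b_l=1$, or as $y_7$ if there is none. The pairs $(y_l,b_l)$ are i.i.d. with $\mathbb P(b_l=1)=1/4$. So the decoded message has density

$$\sum_{l=0}^5(3/4)^l\,\frac{r_P-\gamma}{4(1-\gamma)}+\gamma=r_P.$$

Do this independently for each user. □

The next lemma follows the entropic proof of Chang's inequality [IMR14].

**Lemma 2.** *Let $E\subseteq\{0,1\}^d$ be nonempty. Put $F(v)=\mathrm{Ber}(\mathrm{clip}\,v)(E)$ and $h=\sqrt{\log(1/F)}$. Then $h$ and $F$ are $15$-Lipschitz on $\mathbb R^d$.*

*Proof.* We may assume that $E$ is a proper subset. Clipping is a contraction, so it suffices to consider $v\in[1/40,39/40]^d$. There,

$$\partial_i\log F=\frac{\mathbb E[b_i\mid E]-v_i}{v_i(1-v_i)}.$$

The law of $b$ given $E$ has relative entropy $h^2$ with respect to $\mathrm{Ber}(v)$. Superadditivity of relative entropy and Pinsker's inequality give $h^2\ge2\|\mathbb E[b\mid E]-v\|^2$. Hence

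$$\|\nabla h\|=\frac{\|\nabla\log F\|}{2h}\le\frac{1600}{39\cdot2\sqrt2}<15.$$

Finally, $x\mapsto e^{-x^2}$ is $1$-Lipschitz. □

**Lemma 3.** *Let $\hat P$ be the empirical law of the altered inputs, and let $t\ge1$. There is a random $P'\in\mathcal B$, determined by $\hat P$, such that*

$$\mathbb P\big(\|p(\hat P)-p(P')\|>Ct\sqrt{m/n}\big)\le3e^{-t^2}.$$

*The choice for $t=1$ also satisfies $\mathbb E\|p(\hat P)-p(P')\|\le C\sqrt{m/n}$.*

*Proof.* Put $s=2t^2$. As a function of $\omega$, the vector $\varphi(x)=f(x)/\sqrt d$ lies in the unit ball of the separable Banach space $\mathcal E=L^s(\omega;\mathbb R^d)$. The set $\mathcal C=\{\mathbb E_{P'}\varphi:P'\in\mathcal B\}$ is convex. By the Hahn–Banach theorem,

$$\mathrm{dist}(\mathbb E_{\hat P}\varphi,\mathcal C)=\sup_g\Big[\mathbb E_{\hat P}g-\sup_{P'\in\mathcal B}\mathbb E_{P'}g\Big],$$

where $g$ ranges over compositions of $\varphi$ with functionals of norm at most one.

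Fix $g$. Let $g^*=\sup_xg(x)$, and let $\tau\in[-1,g^*]$ be an $\alpha_0$-quantile of $g$ under $P$. Moving the lowest $\alpha_0$ of the mass to a near-maximizer of $g$ shows that

$$\sup_{P'\in\mathcal B}\mathbb E_{P'}g\ge\mathbb E_P\max(g,\tau)+\alpha_0(g^*-\tau).$$

Let $P_n$ be the empirical law before the $M$ inputs were changed. Comparing the two samples point by point gives

$$\mathbb E_{\hat P}g\le\mathbb E_{P_n}\max(g,\tau)+\tfrac Mn(g^*-\tau).$$

The distance is therefore at most $\Xi+2(M/n-\alpha_0)_+$, where

$$\Xi=\sup_{g,\ |\tau|\le1}(\mathbb E_{P_n}-\mathbb E_P)(g-\tau)_+.$$

Let $\epsilon_j$ be independent random signs. Symmetrization and contraction [BLM13] give

$$\mathbb E\,\Xi\le\frac2n\,\mathbb E\Big\|\sum_j\epsilon_j\varphi(X_j)\Big\|_{\mathcal E}+\frac2{\sqrt n}\le\frac{Ct}{\sqrt n}.$$

The last step applies, for each $\omega$, Khintchine's inequality $(\mathbb E\|\sum_j\epsilon_jv_j\|^s)^{1/s}\le C\sqrt{sn}$ for Euclidean vectors with $\|v_j\|\le1$.

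By McDiarmid's inequality and (2), the distance is at most $Ct/\sqrt n$ except with probability $2e^{-t^2}$. Its expectation obeys the same bound. From a countable family whose means are dense in $\mathcal C$, choose the first $P'$ that attains the distance to within $n^{-1/2}$.

The element $\omega$ is independent of $\hat P$. By Markov's inequality, $\|\mathbb E_{\hat P}\varphi-\mathbb E_{P'}\varphi\|$ exceeds $e$ times its $L^s(\omega)$ norm with probability at most $e^{-s}$. Its mean is at most that norm. Multiplying by $\varepsilon\sqrt d$ finishes the proof. □

*Proof of Proposition 2.* Each sign is sent with probability between $(1-\eta)/2$ and $(1+\eta)/2$. The ratio of these is $e^\varepsilon$, which proves privacy.

Fix a set $B$ of transcripts. Define $F$ and $h$ by Lemma 2 with $E=\mathrm{Dec}^{-1}(B)$, so that $\mathbb P(\mathrm{Dec}(b)\in B)=\mathbb EF(\hat p)$. Values of $\omega$ with $E=\emptyset$ contribute nothing and can be ignored.

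In Steps 1–3 we condition on $\omega$ and the altered inputs, and write $p=p(\hat P)$. The one exception is the use of (2), which is unconditional. Put

$$\sigma=\frac\varepsilon\kappa\sqrt{d/n}\le3\sqrt{d/n},$$

and let $t\ge1$.

**Step 1: Extract Gaussian noise.** Given $U_j$, the vector $V_j=Y_ja_j$ has density $1+\eta\,\mathrm{sign}\langle v,U_j\rangle$ with respect to $N(0,I_d)$. Its component orthogonal to $U_j$ is standard Gaussian and independent of $\xi_j=\langle V_j,U_j\rangle$. Also $\mathbb E\xi_j=\kappa$.

Let $\Psi$ be the distribution function of $\xi_j$, and $\Phi$ the standard normal one. We claim that

$$\Phi(x-1)\le\Psi(x)\le\Phi(x).$$

Indeed, $\Psi(x)=(1-\eta)\Phi(x)$ for $x\le0$, and $1-\Psi(x)=(1+\eta)\Phi(-x)$ for $x\ge0$. Log-concavity of $\Phi$ gives $\Phi(x-1)/\Phi(x)<0.32$ in the first range and $\Phi(1-x)/\Phi(-x)>1.68$ in the second. Since $\eta<1/2$, the claim follows.

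Define $\Delta_j=(\xi_j-\Phi^{-1}(\Psi(\xi_j)))U_j$ and $G_j=V_j-\Delta_j$. The pairs $(G_j,\Delta_j)$ are independent across $j$, and

$$G_j\sim N(0,I_d),\qquad\|\Delta_j\|\le1,\qquad\mathbb E\Delta_j=\kappa f(x_j)/\sqrt d.$$

For $J\subseteq[n]$, let $G^J=n^{-1/2}(\sum_{j\notin J}G_j-\sum_{j\in J}G_j)$, and write $G=G^\emptyset$. If $J$ is the set of flipped messages, then

$$\|\hat p-(p+\sigma G^J)\|\le\sigma\Big(W+\frac{2|J|}{\sqrt n}\Big),\qquad W=\frac1{\sqrt n}\Big\|\sum_j(\Delta_j-\mathbb E\Delta_j)\Big\|.\tag{4}$$

We have $\mathbb EW\le1$. McDiarmid's inequality gives $W\le1+\sqrt2\,t$ except with probability $e^{-t^2}$.

**Step 2: Absorb the honest noise.** Let $\bar p=\mathbb E\,\mathrm{clip}(p+\sigma G)$. The function $F$ is multilinear in the clipped coordinates, and these are independent. Hence

$$\mathbb EF(p+\sigma G)=F(\bar p).\tag{5}$$

Each $p_i$ is at least $1/40$ away from the clipping points, so

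$$\|\bar p-p\|\le\sqrt d\,\sigma e^{-1/(3200\sigma^2)}\le C\sqrt m\,e^{-cn/m}.$$

By Markov's inequality, $F(p+\sigma G)\le e^{t^2}F(\bar p)$ except with probability $e^{-t^2}$. In that case Lemma 2 gives

$$h(p+\sigma G)\ge h(\bar p)-t\ge h(p)-C\Lambda-t.\tag{6}$$

**Step 3: Control every set of flips.** Fix $a\in(0,1]$ and a set $J$ with $|J|\le an$. The vectors $G$ and $G^J$ are jointly Gaussian and standard, with cross-covariance $(\cos\vartheta)I$, where

$$\vartheta=2\arcsin\sqrt{|J|/n}\le\pi\sqrt a.$$

We use the Maurey–Pisier interpolation [Pis86]. Let $G'$ be an independent copy of $G$, and put $G(u)=G\cos u+G'\sin u$. Then $(G,G^J)$ has the law of $(G(0),G(\vartheta))$. For each $u$, the derivative $\dot G(u)$ is standard Gaussian and independent of $G(u)$. For a smooth $K$-Lipschitz function $H$, Jensen's inequality therefore gives

$$\mathbb Ee^{\lambda(H(G)-H(G^J))}\le\frac1\vartheta\int_0^\vartheta\mathbb Ee^{-\lambda\vartheta\langle\nabla H(G(u)),\dot G(u)\rangle}\,du\le e^{\lambda^2\vartheta^2K^2/2}.$$

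By approximation, the resulting bound holds for $H=h(p+\sigma\,\cdot)$ with $K=15\sigma$.

There are at most $(e/a)^{an}$ sets $J$ of size at most $an$. Write $\psi(a)=a\sqrt{\log(e/a)}$. By a union bound, except with probability $e^{-t^2}$,

$$\max_{|J|\le an}\big[H(G)-H(G^J)\big]\le15\pi\sigma\sqrt{2a\big(an\log(e/a)+t^2\big)}\le C\sigma\big(\sqrt n\,\psi(a)+t\big).$$

Take $a=\min\{1,2\alpha+t^2/n\}$. By (2), the adversary flips at most $an$ messages except with probability $e^{-t^2}$. Extended by $1$ beyond $a=1$, the function $\psi$ is nondecreasing and subadditive, with $\psi(x)\le\sqrt x$. Thus $a\le\psi(a)\le2\psi(\alpha)+t/\sqrt n$. Combining this with (4), except with probability $3e^{-t^2}$,

$$h(p+\sigma G)-h(\hat p)\le C\big(\sqrt m\,\psi(\alpha)+t\sqrt{m/n}\big).\tag{7}$$

**Step 4: Combine the bounds.** For (i), take $P'$ from Lemma 3 with $t=1$. It does not depend on $B$ and is independent of $\omega$. Integrating the tail bound (7) gives $\mathbb EF(\hat p)\le\mathbb EF(p+\sigma G)+C\Lambda$. By (5) and Lemmas 2 and 3,

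$$\mathbb EF(\hat p)\le\mathbb EF(p(P'))+C\Lambda=\mathbb E\,\Pi_{P'}(B)+C\Lambda.$$

This holds for every $B$, which proves (i).

For (ii), put $u=\sqrt{\log(1/\beta)/2}$, and take $P'$ from Lemma 3 for a given $t\ge1$. Given $(S,P')$, the mean of $F(p(P'))$ is $\Pi_{P'}(B\mid S)$. So $h(p(P'))\ge u$ except with probability $\delta+\sqrt\beta$. Lemma 3, (6) and (7) then give

$$h(\hat p)\ge u-C_1(\Lambda+t)$$

except with probability $\delta+\sqrt\beta+7e^{-t^2}$, for an absolute constant $C_1$.

Choose $t=(u-C_1\Lambda)_+/(C_1+1)$. If $t\ge1$, then $F(\hat p)\le e^{-t^2}$ on this event, and also $\sqrt\beta\le e^{-t^2}$. Hence $\mathbb EF(\hat p)\le\delta+9e^{-t^2}$. This inequality is trivial if $t<1$. Finally, $u^2\le2(C_1+1)^2(\Lambda^2+t^2)$, so $e^{-t^2}\le e^{\Lambda^2}\beta^c$. □

## C Proofs of Theorem 1, Corollary 1 and Proposition 3

*Proof of Theorem 1.* The lower bound is Proposition 1. For the upper bound, let $m=\lfloor n/(CL)\rfloor$. If $m=0$, the clean protocol reads no messages and the claim is immediate. Otherwise apply Algorithm 1 to an $m$-user protocol that satisfies Definition 5 with parameters $(\delta,\beta^C)$.

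Put $\bar\alpha=\max\{\alpha,n^{-1/2}\}$. For large $C$, we have $m\psi(\alpha)^2\le\bar\alpha^2n$ and $e^{-cn/m}\le\bar\alpha$. Hence $\Lambda^2\le9(\alpha^2n+1)$. Also $\beta^3\le\delta e^{-\alpha^2n}$ and $\delta\le1/4$.

For large $C$, Proposition 2(ii) therefore shows that the simulated transcript is bad with probability at most $2\delta$. On any other transcript, the analyzer fails with probability at most $\delta$. □

*Proof of Corollary 1.* Let $\Pi$ run $K=\lfloor n/(C_2m_0\log(2m_0))\rfloor$ independent copies of the protocol. It returns one of their answers that lies within $2\phi$ of more than half of them, if there is one. By Hoeffding's inequality, its error exceeds $3\phi$ with probability at most $e^{-K/18}$.

Regard the analyzers' coins as part of the seed, so that failure is a set of transcripts. Apply (3) with $m=Km_0$. By choosing the constants, we have $\Lambda^2\le c_3K+3$ for as small a constant $c_3$ as we wish. The failure probability is then at most $Ce^{-cK}\le\delta$. □

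*Proof of Proposition 3.* Fix $S$ and the altered inputs. Let $\hat P_i$ be the empirical law of the users who remain after $i$ draws. By the chain rule and convexity, the relative entropy of the messages with respect to $\Pi_{\hat P}(\cdot\mid S)$ is at most

$$\sum_{i<m}\mathbb E\,\chi^2\big(Q_{i+1}\hat P_i\,\big\|\,Q_{i+1}\hat P\big)\le\sum_{i<m}e\int\mathbb E(r_{\hat P_i}-r_{\hat P})^2\,d\nu\le\sum_{i<m}\frac{4e\,i}{(n-i)^2}\le\frac{Cm^2}{n^2}.$$

Here $r$ and $\nu$ belong to $Q_{i+1}$, as in Lemma 1. We used $r\ge1/e$, $|r-1|\le2$, and the variance bound for sampling without replacement. By Pinsker's inequality, the transcript is within total variation $Cm/n$ of $\Pi_{\hat P}$.

Lemmas 1 and 2 give $\mathrm{TV}(\Pi_{\hat P},\Pi_{P'})\le15\,\mathbb E_\omega\|p(\hat P)-p(P')\|$. Now apply Lemma 3 with $t=1$. □

## D Proof of Theorem 2

For (i), each user sends a vector $V$ with density $1+\eta\,\mathrm{sign}\langle v,X\rangle$ with respect to $N(0,I_n)$. This is $\varepsilon$-LDP, and $\mathbb EV=\kappa\mu(P)$. The tilt is odd, so $|\langle w,V\rangle|$ has the law of $|N(0,1)|$. Sub-Gaussian concentration for the average of $V/\kappa$ gives the claim.

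For (ii), we use two published facts.

**Fact 1** ([Nua06, Section 1.3]). Let $\theta\sim N(0,I)$, and let the function $y$ and the vector field $u$ be bounded with bounded derivatives. Put $\partial^*u=\langle u,\theta\rangle-\mathrm{div}\,u$. Then

$$\mathbb E\langle u,\nabla y\rangle=\mathbb E[y\,\partial^*u],\qquad\mathbb E(\partial^*u)^2\le\mathbb E\|u\|^2+\mathbb E\|\nabla u\|_F^2.$$

**Fact 2** ([MSS15, Corollary 1.5]). Suppose that $\sum_jc_jc_j^\top\preceq\lambda I$ and $\|c_j\|\le\varepsilon$. For every integer $s\ge1$, the indices can be partitioned into $s$ sets $J$, each with $\sum_{j\in J}c_jc_j^\top\preceq(\sqrt{\lambda/s}+\varepsilon)^2I$. (The cited statement assumes that the sum equals $\lambda I$, which can be arranged by adding short vectors.)

Consider a protocol with robust error $\phi$ and failure probability $\delta$. We may assume that $\phi\le\alpha\sqrt{\log(1/\alpha)}/\varepsilon$, which is below $1$ for large $n$. Put

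$$k=\lfloor\alpha n\rfloor,\qquad K=\lfloor n^{3/4}\rfloor,\qquad r=\phi+5/n.$$

Since $\alpha\le n^{-2/5}$, we have $r\sqrt K\to0$.

**Step 1: Pass to a moment bound.** Use Lemma 1 to represent the transcript by $\omega$ and $6n$ bits $b$. An adversary can sample $(\omega,b)$ given the transcript. By Lemma 1(c), it can then substitute $\mathrm{Dec}(b')$ for any $b'$ within Hamming distance $k$ of $b$. All maxima below range over this Hamming ball.

Replace the answer $\hat\mu$ by $0$ whenever $\|\hat\mu\|_\infty>2$. That event implies failure in some coordinate direction. So under any attack, the failure probability in a given direction is now at most $(n+1)\delta$. The error always has norm at most $3\sqrt n$.

Let $z(b)$ be the mean of the modified answer given $(\omega,b)$. By Jensen's inequality, for every $P$ and every unit vector $w$,

$$\mathbb E\max_{b'}\langle w,z(b')-\mu(P)\rangle^2\le\phi^2+9n(n+1)\delta\le r^2.\tag{8}$$

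**Step 2: The estimator responds to the mean.** For $\theta\in\mathbb R^n$, let $X=\mathrm{sign}(\theta+G)/\sqrt n$ coordinatewise, with $G\sim N(0,I_n)$. Its mean has coordinates $\mu_i(\theta)=(2\Phi(\theta_i)-1)/\sqrt n$.

The bias $p_j(\theta)$ of bit $j$ has gradient $v_j=\varepsilon\,\mathbb E[f_j(X)G]$ and Hessian $\varepsilon\,\mathbb E[f_j(X)(GG^\top-I)]$. Testing against unit vectors and unit symmetric matrices, Cauchy–Schwarz gives

$$\|v_j\|\le\varepsilon,\qquad\|\nabla v_j\|_F^2\le2\varepsilon^2.$$

For fixed $\omega$ and $b\sim\mathrm{Ber}(p(\theta))$, define

$$\bar z(\theta)=\mathbb Ez(b),\qquad\zeta_j=\mathbb E[z(b)\mid b_j=1]-\mathbb E[z(b)\mid b_j=0].$$

The Jacobian of $\bar z$ is $\nabla\bar z=\sum_j\zeta_jv_j^\top$.

Now draw $\theta\sim N(0,I_n)$, independently of $\omega$. Summing (8) over the coordinate directions gives $\mathbb E\|\bar z-\mu\|^2\le r^2n$. Gaussian integration by parts, and (8) with $w=\theta/\|\theta\|$, give

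$$\mathbb E\sum_j\langle\zeta_j,v_j\rangle=\mathbb E\langle\theta,\bar z\rangle\ge\mathbb E\langle\theta,\mu\rangle-r\sqrt n=(\pi^{-1/2}-r)\sqrt n.\tag{9}$$

**Step 3: Remove the heavily measured directions.** Let $V$ be the matrix with columns $v_j$. Put

$$\lambda=6n\varepsilon^2/K,\qquad\mathcal R=(VV^\top+\lambda I)^{-1},\qquad H=I-\lambda\mathcal R.$$

Then $0\preceq H\preceq I$ and $\|H\|_F^2\le\mathrm{tr}\,H\le\|V\|_F^2/\lambda\le K$.

We have $\partial_lH=\lambda\mathcal R(\partial_lV\,V^\top+V\partial_lV^\top)\mathcal R$. The operator norms of $\lambda\mathcal R$ and $\mathcal RV$ are at most $1$ and $1/(2\sqrt\lambda)$, respectively. Hence

$$\sum_l\|\partial_lH\|_F^2\le\lambda^{-1}\sum_l\|\partial_lV\|_F^2\le2K.$$

Apply Fact 1 to each row of $H$, and then Cauchy–Schwarz. This gives

$$\mathbb E\,\mathrm{tr}\big(H\nabla(\bar z-\mu)\big)\le r\sqrt n\cdot\sqrt{3K}.$$

Also $\mathrm{tr}(H\nabla\mu)\le K/\sqrt n$, since $0\preceq\nabla\mu\preceq n^{-1/2}I$. Both bounds are $o(\sqrt n)$.

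Put $c_j=(I-H)v_j$. Subtracting the two bounds from (9), for large $n$,

$$\mathbb E\sum_j\langle\zeta_j,c_j\rangle\ge\sqrt n/2.\tag{10}$$

Moreover, $\|c_j\|\le\varepsilon$ and $\sum_jc_jc_j^\top=\lambda^2\mathcal RVV^\top\mathcal R\preceq\lambda I$.

**Step 4: Exploit the remaining directions.** Fix $(\omega,\theta)$. With $g\sim N(0,I_n)$ independent of $b$, define

$$\mathcal W=\mathbb E_{b,g}\max_{b'}|\langle g,z(b')-\mu\rangle|.$$

By (8), $\mathbb E\mathcal W\le r\sqrt n$.

Apply Fact 2 with $s=\lceil6n/K\rceil$, and split the resulting sets into pieces of size at most $K$. This produces at most $18n/K$ sets $J$, each with $\sum_{j\in J}c_jc_j^\top\preceq4\varepsilon^2I$.

Put $q=k/(2K)$ and $\tau=\Phi^{-1}(1-q)$. Since $q\le n^{-3/20}$, we have $\tau\ge c\sqrt{\log n}$.

Fix one set $J$, and draw independent standard normal variables $g_j$ for $j\in J$. Form $\tilde b$ from $b$ as follows:

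- set $\tilde b_j=1$ if $g_j$ lies in its upper tail of probability $qp_j$;
- set $\tilde b_j=0$ if $g_j$ lies in its lower tail of probability $q(1-p_j)$;
- keep all other bits.

Then $\tilde b\sim\mathrm{Ber}(p)$. Both tails lie outside $(-\tau,\tau)$, so

$$\rho_j:=\mathbb E[g_j(\tilde b_j-p_j)]\ge2p_j(1-p_j)q\tau\ge q\tau/11=:\rho.$$

The pair $(g_j,\tilde b_j)$ is independent of the other bits, so $\mathbb E[g_jz(\tilde b)]=\rho_j\zeta_j$. With $\Gamma=\sum_{j\in J}(\rho/\rho_j)g_jc_j$, this gives

$$\rho\sum_{j\in J}\langle\zeta_j,c_j\rangle=\mathbb E\langle\Gamma,z(\tilde b)-\mu\rangle.$$

The vector $\Gamma$ is centered Gaussian, is independent of $b$, and has covariance at most $4\varepsilon^2I$. Adding an independent centered Gaussian turns it into a copy of $2\varepsilon g$. By Jensen's inequality, the event that $\tilde b$ is within distance $k$ of $b$ therefore contributes at most $2\varepsilon\mathcal W$.

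The complementary event has probability at most $\mathbb P(\mathrm{Bin}(K,q)>k)\le e^{-k/6}$. By Cauchy–Schwarz, it contributes at most $3\varepsilon\sqrt{nK}\,e^{-k/12}\le\varepsilon/n$.

Sum over $J$, average over $(\omega,\theta)$, and use (10):

$$\frac{\rho\sqrt n}2\le\frac{18n}K\,\varepsilon\Big(2r\sqrt n+\frac1n\Big)\le\frac{54\,\varepsilon\,r\,n^{3/2}}K.$$

Since $\rho K=k\tau/22$, we obtain $r\ge c\alpha\sqrt{\log n}/\varepsilon$. The difference $r-\phi=5/n$ is negligible in comparison, and $\log n\ge\log(1/\alpha)$. This proves (ii). □

## E Proof of Theorem 3

Condition on everything before batch $r$, including the chosen policy and protocol. Let $\nu_r$ be the law of the simulated transcript. Let $\mu_r$ be the law of a clean transcript for the same policy and protocol.

By (3), $\nu_r(E)\le A_r\,\mu_r(E)^c$ for every set $E$, where $A_r=10e^{\Lambda_r^2}$ and $\Lambda_r$ is the value of $\Lambda$ for this batch. In particular, the density $\ell_r=d\nu_r/d\mu_r$ exists. Since $\mu_r(\ell_r>u)\le1/u$, we get $\nu_r(\ell_r>u)\le A_ru^{-c}$. Integrating gives

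$$\mathbb E_{\nu_r}\ell_r^{c/2}\le1+A_r\le2A_r.$$

Let $\mathcal L=\prod_r\ell_r$, evaluated along the robust run. The choice of $L$ gives $\sum_r\Lambda_r^2\le C(R+\alpha^2T)$. Successive conditioning then yields

$$\mathbb E\,\mathcal L^{c/2}\le e^{C(R+\alpha^2T)}.$$

For every nonnegative function $y$, we have $\mathbb E_{\nu_r}[y/\ell_r]\le\mathbb E_{\mu_r}y$. The law $\mu_r$ depends only on the original algorithm's history. Backward induction over the batches therefore gives $\mathbb E[\mathbf 1_B/\mathcal L]\le\mathbb P_{\rm clean}(B)$.

Finally, take $a=c/(2+c)$. Hölder's inequality gives

$$\mathbb P_{\rm robust}(B)\le\big(\mathbb E[\mathbf 1_B/\mathcal L]\big)^a\big(\mathbb E\,\mathcal L^{c/2}\big)^{1-a}\le e^{C(R+\alpha^2T)}\,\mathbb P_{\rm clean}(B)^a.\qquad\square$$
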